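# Online Server Placement in Dynamic Edge/Fog Networks: Exact Service Ratios for Quasiconvex Device Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a mobile server in $\mathbb R^d$ that must position itself, round by round, among devices that enter and exit unpredictably. It pays for the distance it flies and for serving each device. We assume that device costs are nonnegative and have closed convex sublevel sets, which allows hard deadlines and penalties for dropped devices. This covers, at fixed altitude, the placement problem that Wang, Chiang and Poor posed for vertical federated learning. For costs that do not depend on the algorithm's random choices, we give a randomized online algorithm whose expected total cost is at most $1+\varepsilon$ times the service cost of any trajectory chosen in hindsight, plus $C(d,\varepsilon)$ times that trajectory's length. The bound has no additive term and does not depend on the horizon, the number of devices or their ranges. For deterministic algorithms, the infimum of the achievable factors on the service cost is exactly $2^d$. With an arbitrarily small fraction of the total penalties as an additive error, the randomized bound extends to several servers. The constant $C(d,\varepsilon)$ is very large, and we make no claim of computational efficiency.

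## I. Introduction

In vertical federated learning (VFL), devices hold different features of the same samples and exchange embeddings through a server. Wang, Chiang and Poor [1] put this server on an unmanned aerial vehicle (UAV). They formulate a problem $(\mathcal P)$ that balances training progress, device energy and flight energy over the whole training horizon. Since $(\mathcal P)$ requires knowledge of all future entries and exits, they optimize one round at a time instead.

This substitution can lose an unbounded factor. Suppose that a device's coverage region lies at distance $1$ from the server and that omitting the device costs $1/2$ per round. The per-round rule never moves and pays $R/2$ over $R$ rounds, whereas moving once costs $1$.

We ask how much of this loss is unavoidable. Two features of edge/fog networks place the question outside the theory of convex online optimization:

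- **Deadlines and dropouts.** A device that cannot meet its transmission deadline sits out the round at a fixed penalty. Its cost is bounded and discontinuous in the server position, and a sum of such costs can have many local minima.
- **Multiple servers.** A device may use any of several servers, so even the set of placements that serve a single device is nonconvex.

Let $S(y)$ denote the total service cost of a trajectory $y$, and $M(y)$ its length. We seek an online trajectory $x$ with

$$\mathbb E[S(x)+M(x)]\le \rho\,S(y)+C\,M(y)\qquad\text{for every trajectory } y, \tag{1}$$

where $C$ is independent of the instance. We call $\rho$ the *service ratio*. A bound of this form implies a finite competitive ratio. Moreover, $\rho$ governs the loss whenever the best trajectory spends a negligible part of its budget on flight.

### A. Outline and Summary of Contributions

Sec. II discusses earlier work and Sec. III gives the model. Sec. IV states the results, Sec. V presents the algorithm, and Sec. VI concludes. The proofs are in the appendices.

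- *Service ratio $1+\varepsilon$ by randomization:* For sums of nonnegative, lower semicontinuous quasiconvex costs fixed in advance, (1) is achievable with every $\rho>1$, in every dimension (Theorem 1).
- *The exact deterministic threshold:* For the same costs, deterministic algorithms achieve every $\rho>2^d$ and no $\rho<2^d$ (Theorem 2). In the plane the threshold is $4$.
- *Nonconvex coverage:* The randomized bound extends to bounded costs whose sublevel sets are unions of $k$ convex sets. The price is an additive $\varepsilon$ fraction of the sum of their upper bounds (Theorem 3).
- *Stable splitting:* Our main tool decomposes a moving probability distribution into boundedly many pieces, most of which lie almost entirely on one side of any given hyperplane. In generic coordinates, the pieces move slowly, in a weak sense, whenever the original does (Proposition 1).

## II. Related Work

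### A. Server Placement

The formulation in [1] controls server position, transmit power, CPU frequency and local iterations. It is solved by successive geometric programs, without a guarantee relative to the full-horizon optimum. Dobrev et al. [2] give competitive trajectories for a drone that must cover all targets revealed so far on a line. In our setting, devices also leave and may be dropped.

### B. Online Optimization with Movement Costs

Friedman and Linial [3] introduced convex body chasing. Bubeck et al. [4] proved that its competitive ratio is finite, and the ratio is now known to be $\Theta(d)$ [5]–[7]. For convex functions, Sellke [5] also obtains service cost at most the total offline optimum. After rescaling the costs, this gives (1) with $\rho=1+\varepsilon$. Theorem 2 shows that no deterministic algorithm retains this property for quasiconvex costs, while Theorem 1 shows that a randomized one does.

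The published competitive guarantees that we know for nonconvex costs in $\mathbb R^d$ need additional structure, such as linear or quadratic growth away from a minimizer [8]–[10]. Dropout penalties have no such growth. The soft constraints in [11] charge the distance to a convex set, which is a convex cost.

For arbitrary costs on $n$ locations, a randomized algorithm can keep its service cost below the offline optimum with movement ratio $O(\log^2 n)$ [12]. Dependence on $n$ is unavoidable there [13], so discretizing the flight zone does not yield (1). With two or more servers in the plane, even convex requests admit no finite competitive ratio [14].

### C. Geometric Tools

Our starting distribution is that of the conjugate points in [5], a form of the perturbed leader [15]. Sellke moves to its mean. We instead use points of large Tukey depth [16], and we control their motion through the finiteness principle of Fefferman and Shvartsman [17].

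Bukh and Nivasch [18] showed that a finite point set can be replaced by a multiset of bounded size without any convex set losing more than an $\varepsilon$ fraction of the mass. Our construction can be viewed as a version of their theorem for moving distributions. Treating hyperplanes one coordinate at a time goes back to Megiddo [19] and to Yao and Yao [20]. Stopping a martingale at a random time is a standard device from regularity lemmas.

## III. System Model and Preliminaries

We describe the online problem in Sec. III-A, derive it from VFL in Sec. III-B, and collect known tools in Sec. III-C.

### A. Dynamic Network Environment

All trajectories start at the origin of Euclidean space $\mathbb R^d$. In round $r=1,\dots,R$, the server observes a lower semicontinuous cost $f_r:\mathbb R^d\to[0,\infty]$, not identically infinite, and then chooses $x_r$. The horizon $R$ is unknown. We set

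$$S(y)=\sum_{r=1}^R f_r(y_r),\qquad M(y)=\sum_{r=1}^R\|y_r-y_{r-1}\|.$$

**Assumption 1** (Quasiconvex Device Costs). Each $f_r$ is a finite sum of functions $g:\mathbb R^d\to[0,\infty]$ whose sublevel sets $\{g\le c\}$ are closed and convex.

The sum $f_r$ need not itself be quasiconvex.

**Assumption 2** (Exogenous Costs). The sequence $f_1,\dots,f_R$ is fixed independently of the algorithm's random choices.

### B. VFL Costs

Consider $(\mathcal P)$ at a fixed altitude, with horizontal server position $x\in\mathbb R^2$. Given $x$, the remaining variables separate across devices.

Let $w_n^r$ be the cost of device $n$ if it sits out round $r$. Let $u_n^r\ge0$ be its training and processing cost if it participates, minimized over local iterations and CPU frequency. At power $P$, its transmission delay is

$$T_n(P,x)=\frac{b_n}{B_n\log_2\big(1+P/(\sigma_n^2\,\mathsf{PL}_n(x))\big)},$$

where $b_n$ is the message size, $B_n$ the bandwidth, $\sigma_n^2$ the noise power and $\mathsf{PL}_n$ the path loss. With weight $\psi^{\mathsf R}$ on transmission energy, the device contributes

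$$h_n^r(x)=\min\Big\{w_n^r,\ \inf_{0<P\le \overline P_n,\ T_n(P,x)\le T^{\max}}\big[u_n^r+\psi^{\mathsf R}P\,T_n(P,x)\big]\Big\}. \tag{2}$$

This is a nondecreasing, lower semicontinuous function of the path loss. In the channel model of [1], greater horizontal distance lengthens the link and does not raise its line-of-sight probability. The path loss is therefore continuous and increasing in horizontal distance. Each sublevel set of (2) is thus a closed disk, the plane or the empty set.

The rectangular flight zone contributes a term equal to $0$ inside and $\infty$ outside. Hovering contributes a constant, and lateral flight energy is proportional to $M$. Hence fixed-altitude $(\mathcal P)$ satisfies Assumption 1 with $d=2$. Under Assumption 2, its coefficients, including the importance and smoothness estimates, are treated as given data.

### C. Chasing, Selection and Depth

We use two published results.

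**Fact 1** (Convex Body Chasing [5]). There is a deterministic online algorithm which, given nonempty compact convex sets $D_1,D_2,\ldots\subset\mathbb R^d$, chooses $x_r\in D_r$ so that $M(x)\le d\,M(z)$ for every trajectory with $z_r\in D_r$.

**Fact 2** (Finiteness Principle [17, Thm. 1.2]). Let $F$ assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a pseudometric space, and let $\Lambda>0$. Suppose that the restriction of $F$ to any set of at most $2^d$ points has a $\Lambda$-Lipschitz selection. Then $F$ has a $\gamma_d\Lambda$-Lipschitz selection, where $\gamma_d$ depends only on $d$.

Half-spaces are closed throughout. The *depth* of $z$ in a random point $X$ is the infimum of $\mathbb P(X\in H)$ over half-spaces $H\ni z$. For $0<\alpha\le1$, let $D^\alpha(X)$ be the set of points of depth at least $\alpha$. It is compact and convex when $X$ is bounded (see Appendix B). For $g$ as in Assumption 1,

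$$g(z)\le \mathbb E\,g(X)/\alpha\qquad\text{for all } z\in D^\alpha(X). \tag{3}$$

Indeed, if $c<g(z)$, some half-space contains $z$ and misses $\{g\le c\}$, so $\mathbb P(g(X)>c)\ge\alpha$.

## IV. Theoretical Results

We first construct a random point with low service cost. We then split its distribution into pieces that a server can follow.

### A. Perturbed Leaders

Fix $\lambda>0$. For $\|v\|<1$, let

$$G_r(v)=\min_{y_1,\dots,y_r}\Big\{\sum_{i=1}^r\big[\lambda f_i(y_i)+\|y_i-y_{i-1}\|\big]-\langle v,y_r\rangle\Big\}, \tag{4}$$

and let $Y_r(v)$ be the endpoint of a minimizer. Set $G_0=0$ and $Y_0=0$. Draw $V$ uniformly from the centered ball of radius $1/2$. Write $Y_r=Y_r(V)$ and $\Psi_r=\mathbb E\,G_r(V)$.

The trajectory $(Y_r)$ may jump frequently, but it rarely crosses a given wide slab.

**Definition 1** (Closeness). Random points $X,X'$ on the same probability space are *$(a,\eta)$-close* if, for every unit vector $u$ and real $c$,

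$$\mathbb P\big(\langle u,X\rangle\le c,\ \langle u,X'\rangle>c+a\big)\le\eta.$$

Replacing $u$ by $-u$ and taking a limit in the threshold shows that this relation is symmetric.

**Lemma 1** (Perturbed Leaders). *Each $Y_r$ is bounded, $\Psi_r$ is nondecreasing, and every trajectory $y$ satisfies*

$$\lambda\sum_{r=1}^R\mathbb E f_r(Y_r)\le\Psi_R\le\lambda S(y)+M(y). \tag{5}$$

*For $0<\eta<1$ and all $r,s$, the points $Y_r,Y_s$ are $(\Lambda_\eta|\Psi_s-\Psi_r|,\eta)$-close, where $\Lambda_\eta=4d/\eta^2$.*

*Proof.* See Appendix A.

**Lemma 2** (Short Paths Through Depth Regions). *Let $\Lambda,\alpha,\eta>0$, and let $\mathcal I$ be a finite set of rounds with first element $r_0$. Suppose that the bounded random points $X_r,X_s$ are $(\Lambda|\Psi_s-\Psi_r|,\eta)$-close for all $r,s\in\mathcal I$. Let $z$ have depth at least $2^d(\alpha+\eta)$ in $X_{r_0}$. Then there are points $z_r\in D^\alpha(X_r)$, $r\in\mathcal I$, with $z_{r_0}=z$ and*

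$$\|z_s-z_r\|\le\gamma_d\Lambda|\Psi_s-\Psi_r|.$$

*Proof.* See Appendix B.

These lemmas suffice for the deterministic upper bound, where (3) loses a factor of about $2^d$. To remove that loss, we pass to distributions in which the relevant half-spaces have probability near $0$ or $1$.

### B. Stable Splitting

Fix an orthonormal frame $e_1,\dots,e_d$. Let $U_j=\operatorname{span}(e_1,\dots,e_j)$, with $U_0=\{0\}$, and let $\Pi_j$ be the orthogonal projection onto $U_j$.

**Definition 2** (Genericity). A random point $X$ is *$(\Gamma,\eta)$-generic* if the following holds for every $j\ge1$ and every slab $\Sigma=\{x:|\langle u,x\rangle-c|\le t\}$ with unit $u\in U_j$ and $t\ge0$. There is an affine map $A:U_{j-1}\to\mathbb R^d$ such that

$$\mathbb P\big(X\in\Sigma,\ \|X-A(\Pi_{j-1}X)\|>\Gamma t\big)\le\eta.$$

In other words, inside such a slab the first $j-1$ coordinates nearly determine the point.

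**Lemma 3** (Random Frames). *For $\eta,\beta\in(0,1)$, there are $\Gamma\ge2$ and a finitely supported distribution on frames, depending only on $d,\eta,\beta$, under which any fixed random point is $(\Gamma,\eta)$-generic with probability at least $1-\beta$.*

*Proof.* See Appendix C.

A *process* is a sequence $X=(X_r)$ of random points on one probability space. A *splitter* turns any process $X$ into finitely many processes $X^\sigma$, with weights $\mu_\sigma>0$ summing to one, such that

$$\sum_\sigma\mu_\sigma\operatorname{Law}(X_r^\sigma)=\operatorname{Law}(X_r)\qquad\text{for every } r. \tag{6}$$

The labels and weights do not depend on $X$. The probability space of $X^\sigma$ is a fixed product of copies of the original space and finite sets. The map $X_r^\sigma$ is built from the map $X_r$ alone, so splitting is an online operation.

**Definition 3** (Stability). A pair of random points is *$(a,\Gamma,\eta)$-regular* if the two points are $(a,\eta)$-close and both are $(\Gamma,\eta)$-generic. A splitter is *$\varepsilon$-stable* if there are a *tolerance* $\eta\in(0,\varepsilon]$ and an exponent $\kappa\ge0$ with the following property. Whenever $(X_r,X_s)$ is $(a,\Gamma,\eta)$-regular, with $a\ge0$ and $\Gamma\ge2$, every pair $(X_r^\sigma,X_s^\sigma)$ is $(\Gamma^\kappa a,\Gamma,\varepsilon)$-regular.

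Stable splitters compose: an $\eta$-stable splitter followed by an $\varepsilon$-stable splitter of tolerance $\eta$ is $\varepsilon$-stable. Write $\operatorname{var}(X,H)=\mathbb P(X\in H)\,\mathbb P(X\notin H)$.

**Proposition 1** (Stable Splitting). *For $0\le j\le d$ and every accuracy $\varepsilon\in(0,1)$, there is an $\varepsilon$-stable splitter such that*

$$\sum_\sigma\mu_\sigma\operatorname{var}(X_r^\sigma,H)\le\varepsilon$$

*for every process, every round and every half-space $H$ with normal in $U_j$. Its weights, tolerance and exponent do not depend on the frame.*

*Proof.* See Appendix D.

The splitter repeatedly draws two samples that agree on the earlier coordinates, in the sense of half-spaces, and keeps either the lower or the upper one. Applying it a random number of times extends the guarantee from half-spaces to convex sets.

**Lemma 4** (Coverage by Depth Regions). *Let $\alpha=2^{-d-1}$, $k\ge1$ and $\varepsilon\in(0,1)$. There is an $\alpha$-stable splitter, with weights, tolerance and exponent independent of the frame, with the following property. For every process, every round and all closed convex sets $K_1,\dots,K_k$ with union $K$,*

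$$\mathbb P_{\sigma\sim\mu}\big(D^\alpha(X_r^\sigma)\not\subset K\big)\le(1+\varepsilon)\,\mathbb P(X_r\notin K)+\frac\varepsilon k\sum_{i=1}^k\mathbb P(X_r\notin K_i). \tag{7}$$

*Proof.* See Appendix E.

### C. Optimal Service Ratios

**Theorem 1** (Randomized Placement). *For every $d\ge1$ and $\varepsilon>0$, there are a constant $C(d,\varepsilon)$ and a randomized online algorithm such that, under Assumptions 1 and 2, every trajectory $y$ satisfies*

$$\mathbb E[S(x)+M(x)]\le(1+\varepsilon)S(y)+C(d,\varepsilon)M(y).$$

*The algorithm makes one initial random choice among finitely many deterministic algorithms, whose number depends only on $d$ and $\varepsilon$.*

*Proof.* See Appendix F.

Constant cost functions show that no service ratio below $1$ is possible.

**Theorem 2** (Deterministic Placement).

*(a) For every $d\ge1$ and $\varepsilon>0$, a deterministic online algorithm satisfies (1) under Assumption 1, with $\rho=2^d+\varepsilon$ and $C$ depending only on $d$ and $\varepsilon$.*

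*(b) No deterministic online algorithm satisfies (1) with $\rho<2^d$ and finite $C$, even with an additive constant. This holds already when each round has one device, whose cost is $0$ on a closed ball and constant outside it.*

*Proof.* See Appendix G.

**Theorem 3** (Nonconvex Coverage). *Fix $k\ge1$. Suppose that, besides the terms of Assumption 1, each $f_r$ may contain finitely many terms $g:\mathbb R^d\to[0,w_g]$ whose sublevel sets are unions of at most $k$ closed convex sets. Let $W$ be the sum of the finite bounds $w_g$ over all these terms and rounds. For every $\varepsilon>0$, a randomized online algorithm satisfies, under Assumption 2 and for every trajectory $y$,*

$$\mathbb E[S(x)+M(x)]\le(1+\varepsilon)S(y)+\varepsilon W+C(d,k,\varepsilon)M(y).$$

*Proof.* See Appendix F.

**Remark 1.** By Sec. III-B, Theorems 1 and 2(a) apply to fixed-altitude $(\mathcal P)$, with service ratios $1+\varepsilon$ and $4+\varepsilon$. In the plane, the costs in Theorem 2(b) are the idealized case $u_n^r=\psi^{\mathsf R}=0$ of (2).

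For $k$ servers at fixed altitude, take $x=(x^{(1)},\dots,x^{(k)})\in\mathbb R^{2k}$ and device cost $\min_i h_n^r(x^{(i)})$. Theorem 3 then applies, with $W$ the sum of the sit-out costs. Measuring movement in another norm, such as the total distance flown by all servers, changes only the constants in the proofs.

## V. Placement Algorithm

Algorithm 1 proves Theorems 1 and 3, with $k=1$ for Theorem 1. We may assume $\varepsilon<1$. Its parameters are chosen in the following order.

1. Set $\varepsilon_0=\varepsilon/4$ and $\alpha=2^{-d-1}$. Take the splitter of Lemma 4 for $(k,\varepsilon_0)$. Let $\eta$ be its tolerance, $\kappa$ its exponent and $\mu_{\min}$ its smallest weight.
2. Set $\alpha'=\alpha^2\mu_{\min}$. Take $\Gamma$ and the frame distribution from Lemma 3, with this $\eta$ and with $\beta=\varepsilon_0\alpha'$.
3. Set $\Lambda'=\gamma_d\max\{\Gamma^\kappa\Lambda_\eta,\Lambda_{\alpha'}\}$ and $\lambda=\varepsilon_0/(3d\Lambda')$.

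> **Algorithm 1** Randomized Online Placement
>
> 1. Draw a frame and, independently, a label $\sigma\sim\mu$.
> 2. **for** $r=1,2,\dots$ **do**
>    - Observe $f_r$. Form $Y_r$ by (4), and form $Y_r^\sigma$ by the splitter.
>    - If $Y_r$ is $(\Gamma,\eta)$-generic, call round $r$ *good* and set $D_r=D^\alpha(Y_r^\sigma)$. Otherwise call it *bad* and set $D_r=D^{\alpha'}(Y_r)$.
>    - Give $D_r$ to the algorithm of Fact 1 and move to its answer $x_r$.

The set $D_r$ depends only on the laws of $Y_r$ and $Y_r^\sigma$, so all randomness is in the first line. In VFL, each device then uses the participation decision, power, frequency and iteration count that attain (2) at $x_r$.

## VI. Conclusion

We have determined the optimal service ratios for online placement with sums of quasiconvex device costs. The infimum is $2^d$ for deterministic algorithms and $1$ for randomized algorithms facing exogenous costs. For fixed-altitude VFL, the full-horizon service cost can therefore be approached without forecasting entries or exits, up to a constant multiple of the comparator's flight cost.

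Our constants arise from nested iterations and are far too large for deployment. Finding their true size, and finding efficient algorithms, are not settled here. Neither is variable altitude under the probabilistic line-of-sight channel, where coverage regions need not be finite unions of convex sets.

## Appendix A: Proof of Lemma 1

The objective in (4) is lower semicontinuous, is finite somewhere, and is at least $(1-\|v\|)$ times the path length. The minimum is therefore finite and attained. Using a minimizer for $v$ as a candidate for $v'$ gives

$$G_r(v')\le G_r(v)-\langle v'-v,Y_r(v)\rangle. \tag{8}$$

Thus $Y_r(v)$ is a subgradient of the finite convex function $-G_r$. It equals the gradient almost everywhere, so it is measurable, and it is bounded for $\|v\|\le1/2$.

Since $\|y_r-y_{r-1}\|-\langle v,y_r\rangle\ge-\langle v,y_{r-1}\rangle$, we have

$$G_r(v)\ge G_{r-1}(v)+\lambda f_r(Y_r(v)).$$

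This gives monotonicity and the first inequality in (5). The second follows by inserting $y$ into (4) and using $\mathbb EV=0$.

For closeness, let $r\le s$, $g=G_s-G_r\ge0$ and $h=\eta/(2d)$. For a unit vector $u$ and $\|v\|\le1/2$,

$$h\langle u,Y_s(v)\rangle\overset{(a)}\le G_s(v)-G_s(v+hu)\overset{(b)}\le g(v)+G_r(v)-G_r(v+hu)\overset{(c)}\le g(v)+h\langle u,Y_r(v+hu)\rangle,$$

where $(a)$ and $(c)$ use (8), and $(b)$ uses $g\ge0$. Hence the event in Definition 1 implies at least one of

$$g(V)>h\Lambda_\eta(\Psi_s-\Psi_r),\qquad\langle u,Y_r(V)\rangle\le c<\langle u,Y_r(V+hu)\rangle.$$

The first has probability at most $1/(h\Lambda_\eta)=\eta/2$, by Markov's inequality.

By monotonicity of subgradients, the second event meets each line parallel to $u$ in a set of length at most $h$. The ball of radius $1/2$ contains a double cone over its equatorial section, so its volume is at least $1/d$ times that of the section. The second event thus has probability at most $dh=\eta/2$. ∎

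## Appendix B: Proof of Lemma 2

For bounded $X$, we first note that

$$D^\alpha(X)=\bigcap\{K:\ K\text{ compact and convex},\ \mathbb P(X\notin K)<\alpha\}. \tag{9}$$

A point outside such a $K$ lies in a half-space disjoint from $K$, so its depth is less than $\alpha$. Conversely, suppose that a point lies in a half-space of probability less than $\alpha$. A slightly larger half-space still has probability less than $\alpha$. The closure of its complement, intersected with a large ball, is a set $K$ in (9) that omits the point.

For compact convex $A$, define

$$\delta_r(A)=\sup\{\mathbb P(X_r\in Q):\ Q\text{ closed and convex},\ Q\cap A=\emptyset\}.$$

Then $\delta_r(\emptyset)=1$ and $\delta_r(A)\le\mathbb P(X_r\notin A)$. Also, $\delta_{r_0}(\{z\})\le1-2^d(\alpha+\eta)$, since every admissible $Q$ misses a half-space containing $z$. We need two further properties.

*Intersection.* We have $\delta_r(A\cap A')\le\delta_r(A)+\delta_r(A')$. To see this, let $Q$ miss $A\cap A'$. If $A$ or $Q\cap A'$ is empty, the required bound on $\mathbb P(X_r\in Q)$ is immediate. Otherwise, a hyperplane strictly separates these two compact convex sets. One of its half-spaces, $H$, misses $A$, and the other, $H'$, misses $Q\cap A'$. Therefore

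$$\mathbb P(X_r\in Q)\le\mathbb P(X_r\in H)+\mathbb P(X_r\in H'\cap Q)\le\delta_r(A)+\delta_r(A').$$

*Transport.* Let $B$ be the closed unit ball and $a=\Lambda|\Psi_s-\Psi_r|$. Then $\delta_s(A+aB)\le\delta_r(A)+\eta$. Indeed, if a nonempty $Q$ misses a nonempty $A+aB$, there are a unit $u$ and a real $c$ with $\langle u,\cdot\rangle<c$ on $A$ and $\langle u,\cdot\rangle>c+a$ on $Q$. Closeness gives

$$\mathbb P(X_s\in Q)\le\eta+\mathbb P(\langle u,X_r\rangle\ge c)\le\eta+\delta_r(A).$$

Now consider the pair $(r_0,\{z\})$ together with all pairs $(r,K)$, where $r\in\mathcal I$ and $K$ occurs in (9) for $X_r$. Give these pairs the pseudodistance $|\Psi_s-\Psi_r|$, and put $F(r,K)=K$.

Take $m\le2^d$ pairs $(r_i,K_i)$ of the latter kind, ordered so that $r_0\le r_1\le\dots\le r_m$. Define

$$A_0=\{z\},\qquad A_i=\big(A_{i-1}+\Lambda(\Psi_{r_i}-\Psi_{r_{i-1}})B\big)\cap K_i.$$

For $m\ge1$, the two properties give

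$$\delta_{r_m}(A_m)<1-2^d(\alpha+\eta)+m(\alpha+\eta)\le1.$$

Thus $A_m$ is nonempty. Tracing back from one of its points yields a $\Lambda$-Lipschitz selection on these pairs together with $(r_0,\{z\})$.

Fact 2 now gives a $\gamma_d\Lambda$-Lipschitz selection of $F$. Pairs with the same round are at distance zero, so they receive the same point $z_r$. By (9), this point lies in $D^\alpha(X_r)$. ∎

## Appendix C: Proof of Lemma 3

Choose $m>d$ with $m^d(1-\eta)^{m-d}<1/2$. Call a tuple of points *transversal* if, for every $i\le d$ and every $i+1$ of its members, each vector $\xi$ in the span of their differences satisfies $\|\xi\|\le\Gamma_0\|\Pi_i\xi\|$.

For a uniformly random frame, the least singular value of $\Pi_i$ on a fixed $i$-dimensional subspace is almost surely positive. Its law does not depend on the subspace. Hence, for large $\Gamma_0$, any fixed $m$-tuple is transversal with constant $\Gamma_0/2$, except with probability at most $\beta\eta^m/2$.

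Round the frame to a finite net so that each $\Pi_i$ changes by at most $1/\Gamma_0$ in norm. The same probability bound then holds with constant $\Gamma_0$. By Markov's inequality, with probability at least $1-\beta$ the frame satisfies

$$\mathbb P(m\text{ independent copies of }X\text{ are not transversal})\le\eta^m/2. \tag{10}$$

Fix such a frame, and put $\Gamma=(d+1)\Gamma_0(1+\Gamma_0)$. Suppose that Definition 2 fails for some $j$ and some slab $\Sigma$ with normal $u$ and half-width $t$. Then $\mathbb P(X\in\Sigma)>\eta$. Draw $m$ independent points from the law of $X$ conditioned on $\Sigma$. By (10), they are transversal with probability greater than $1/2$.

In that event, we claim that some $j$ of them have an affine hull $E$ within distance $(d+1)\Gamma_0t$ of all $m$ points. This is clear if the points span affine dimension at most $j-1$.

Otherwise, choose $j$ points spanning a simplex of largest $(j-1)$-volume; for $j=1$, choose any point. A further sample point $x\notin E$ completes a $j$-simplex. By transversality, $\Pi_j$ maps the direction space of this simplex bijectively onto $U_j$. So that space contains a vector $\xi$ with $\Pi_j\xi=u$ and $\|\xi\|\le\Gamma_0$. As $\langle u,\xi\rangle=1$ and the simplex lies in $\Sigma$, its inradius is at most $\Gamma_0t$.

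The reciprocal of the inradius is the sum of the reciprocals of the $j+1$ altitudes. The least altitude is therefore at most $(j+1)\Gamma_0t$. It is the altitude over the largest facet, namely $\operatorname{dist}(x,E)$. This proves the claim.

For any transversal $j$-tuple with affine hull $E$, the map $\Pi_{j-1}$ has a $\Gamma_0$-Lipschitz affine inverse from $\Pi_{j-1}E$ to $E$. Extend it to a map $A$ on $U_{j-1}$ by first projecting orthogonally onto $\Pi_{j-1}E$. Then

$$\|x-A(\Pi_{j-1}x)\|\le(1+\Gamma_0)\operatorname{dist}(x,E).$$

Since Definition 2 fails, a fresh conditional sample is within $(d+1)\Gamma_0t$ of $E$ with probability at most $1-\eta$. A union bound over the choice of $j$ indices shows that the sample is transversal with probability at most $m^d(1-\eta)^{m-d}<1/2$, a contradiction. ∎

## Appendix D: Proof of Proposition 1

We use induction on $j$. For $j=0$, there is no half-space to consider, and the splitter that returns its input suffices.

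Let $j\ge1$. Write points in the coordinates of the frame. Call a half-space *lower* if it has the form $\{x:x_j\le\ell(x)\}$, where $\ell$ is an affine function of $x_1,\dots,x_{j-1}$. A set *separates* two points if it contains exactly one of them.

In Steps 1–4 we construct, for each $\varepsilon\in(0,1)$, an $\varepsilon$-stable splitter with the weaker property

$$\sum_\sigma\mu_\sigma\operatorname{var}(X_r^\sigma,H)\le q-\frac{q^2}4+\varepsilon,\qquad q=\operatorname{var}(X_r,H), \tag{11}$$

for all $H$ with normal in $U_j$. Step 5 iterates it.

**Step 1: Construction.** Put $L=\lceil32/\varepsilon\rceil$ and $\delta=\varepsilon4^{-L}/48$. Apply the splitter for $j-1$ with accuracy $\delta$, obtaining processes $X^\tau$ with weights $\nu_\tau$.

Draw $\tau\sim\nu$ and, given $\tau$, two independent copies $Z,Z'$ of the whole process $X^\tau$. Both $Z_r$ and $Z'_r$ have the law of $X_r$. By the induction hypothesis, every affine function $\ell$ of $x_1,\dots,x_{j-1}$ satisfies

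$$\mathbb P\big(\ell(Z_r)\le0<\ell(Z'_r)\big)\le\delta, \tag{12}$$

and likewise with $Z,Z'$ exchanged. For constant $\ell$, the probability is zero.

For each round $r$, choose nonrandom lower half-spaces $H_1^r,\dots,H_{2^L}^r$ greedily. Given the first $i$ of them, let

$$\Delta_i^r=\sup_{H\text{ lower}}\mathbb P\big(H\text{ separates }Z_r,Z'_r\text{, and none of }H_1^r,\dots,H_i^r\text{ does}\big).$$

Choose $H_{i+1}^r$ to attain at least half of this supremum. The corresponding events are disjoint, so $\sum_{i<2^L}\Delta_i^r\le2$. Moreover, $\Delta_i^r$ is nonincreasing in $i$.

Draw $T$ uniformly from $\{2,4,\dots,2^L\}$, independently and once for all rounds. Since $T\Delta_T^r\le2\sum_{T/2\le i<T}\Delta_i^r$, we obtain

$$\mathbb E[T\Delta_T^r]\le4/L. \tag{13}$$

Say that round $r$ has a *swap* if one of $H_1^r,\dots,H_T^r$ separates $Z_r,Z'_r$, and the first to do so contains $Z'_r$. Define

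$$(X_r^-,X_r^+)=\begin{cases}(Z'_r,Z_r)&\text{if round }r\text{ has a swap},\\(Z_r,Z'_r)&\text{otherwise.}\end{cases}$$

The variables $\tau$ and $T$ belong to the probability space of $X^\pm$ and are not part of their labels.

The new splitter outputs each $X^\tau$ with weight $\nu_\tau/2$, and each of $X^-,X^+$ with weight $1/4$. It satisfies (6).

**Step 2: The order is nearly consistent.** Let $H=\{x_j\le\ell\}$ and $H'=\{x_j\le\ell'\}$. If $Z_r\in H\setminus H'$ and $Z'_r\in H'\setminus H$, then $\ell'-\ell$ is negative at $Z_r$ and positive at $Z'_r$. By (12), this has probability at most $\delta$.

Compare an arbitrary lower half-space $H$ with each of $H_1^r,\dots,H_T^r$ in this way. We obtain

$$\mathbb P(Z'_r\in H,\ Z_r\notin H,\ \text{no swap}\mid T)\le\Delta_T^r+T\delta, \tag{14}$$

$$\mathbb P(Z_r\in H,\ Z'_r\notin H,\ \text{swap}\mid T)\le T\delta. \tag{15}$$

The term $\Delta_T^r$ covers the case in which none of the listed half-spaces separates the pair. Adding these bounds and using (13) gives

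$$\mathbb P(X_r^+\in H,\ X_r^-\notin H)\le4/L+2^{L+1}\delta\le\varepsilon. \tag{16}$$

**Step 3: Variance reduction.** For any splitter, the law of total variance gives

$$\sum_\sigma\mu_\sigma\operatorname{var}(X_r^\sigma,H)=q-\operatorname{Var}_{\sigma\sim\mu}\big[\mathbb P(X_r^\sigma\in H)\big]. \tag{17}$$

Let $q'=\sum_\tau\nu_\tau\operatorname{var}(X_r^\tau,H)$, so that $0\le q'\le q\le1/4$. The half-space $H$ separates $Z_r,Z'_r$ with probability $2q'$. If $H$ is lower, (16) therefore gives

$$\mathbb P(X_r^-\in H)-\mathbb P(X_r^+\in H)\ge2q'-2\varepsilon.$$

These two probabilities have mean $\mathbb P(X_r\in H)$. Hence the variance in (17) is at least

$$\tfrac12(q-q')+\tfrac12(q'-\varepsilon)_+^2\ \ge\ \tfrac12(q-q')^2+\tfrac12q'^2-\varepsilon\ \ge\ \tfrac14q^2-\varepsilon.$$

This proves (11) for lower half-spaces.

If the normal of $H$ lies in $U_{j-1}$, then $q'\le\delta\le\varepsilon$, and the same bound follows from the term $\frac12(q-q')$ alone. In the remaining case, the complement of $H$ is an increasing union of lower half-spaces. Since $\operatorname{var}$ is unchanged by complementation, (11) follows by taking a limit.

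**Step 4: Stability.** Let $\eta\le\delta$ and $\kappa$ be the tolerance and exponent of the splitter for $j-1$. Suppose that $(X_r,X_s)$ is $(a,\Gamma,\eta)$-regular, and put $b=\Gamma^\kappa a$.

Every pair $(X_r^\tau,X_s^\tau)$ is $(b,\Gamma,\delta)$-regular. In particular, $Z_r,Z_s$ are $(b,\delta)$-close, and so are $Z'_r,Z'_s$. In each round, the laws of $X^\pm$ are at most twice the law of $X$, so $X_r^\pm$ and $X_s^\pm$ are $(\Gamma,2\delta)$-generic.

It remains to show that $X_r^+,X_s^+$ are $((4\Gamma+1)b,\varepsilon)$-close; the proof for $X^-$ is identical. Since $4\Gamma+1\le\Gamma^4$, this gives $\varepsilon$-stability with tolerance $\eta$ and exponent $\kappa+4$.

Fix a unit vector $w$ and a real $c$, and consider

$$\mathcal E=\{\langle w,X_r^+\rangle\le c,\ \langle w,X_s^+\rangle>c+(4\Gamma+1)b\}.$$

Outside an event $\mathcal E_0$ of probability at most $4\delta$, the implications

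$$\langle w,Z_r\rangle\le c\ \Rightarrow\ \langle w,Z_s\rangle\le c+b,\qquad\langle w,Z_r\rangle\le c+4\Gamma b\ \Rightarrow\ \langle w,Z_s\rangle\le c+(4\Gamma+1)b$$

hold both for $Z$ and for $Z'$. On $\mathcal E\setminus\mathcal E_0$, the process $X^+$ therefore selects different copies in rounds $r$ and $s$, so exactly one of these rounds has a swap. Furthermore, in each of the two rounds,

$$\text{one copy has }\langle w,\cdot\rangle\le c'\text{ and the other has }\langle w,\cdot\rangle>c'+4\Gamma b, \tag{18}$$

where $c'=c$ in round $r$ and $c'=c+b$ in round $s$.

We bound the probability that (18) holds with a swap in round $r$ and none in round $s$. The opposite case is symmetric. Condition on $T$. For some $i\le T$, the half-space $H_i^r=\{\langle u,x\rangle\le c_i\}$, with $\|u\|=1$, contains $Z'_r$ but not $Z_r$. For each fixed $i$ there are three cases.

1. *$\langle u,Z_r\rangle>c_i+2b$.* By closeness, except with probability $2\delta$, we have $\langle u,Z'_s\rangle\le c_i+b<\langle u,Z_s\rangle$. As round $s$ has no swap, (14) bounds the probability of this case by $2\delta+\Delta_T^s+T\delta$.

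2. *$\langle u,Z'_r\rangle\le c_i-2b$.* The same bound holds, using the threshold $c_i-b$ in round $s$.

3. *Both points lie in the slab $|\langle u,x\rangle-c_i|\le2b$.* Take the map $A$ that Definition 2 provides for $X_r$ and this slab. Except with probability $2\delta$, both points satisfy $\|x-A(\Pi_{j-1}x)\|\le2\Gamma b$. By (18), the affine function
$$\ell(x)=\langle w,A(\Pi_{j-1}x)\rangle-c'-2\Gamma b$$
is then nonpositive at one point and positive at the other. By (12), this has probability at most $2\delta$. The case thus has probability at most $4\delta$.

Sum over $i\le T$ and over the two choices of swap round. Averaging over $T$ and using (13) yields

$$\mathbb P(\mathcal E)\le4\delta+2\Big(\frac8L+10\cdot4^L\delta\Big)\le\frac{16}L+24\cdot4^L\delta\le\varepsilon.$$

**Step 5: Iteration.** Now let $\varepsilon$ be the accuracy required in the proposition. Compose $n=\lceil2/\varepsilon^2\rceil$ of the splitters just constructed, choosing their parameters backwards. The last has parameter $\varepsilon^2/8$, and each earlier one has parameter equal to the tolerance of its successor. The composition is $\varepsilon$-stable, and all its parameters are at most $\varepsilon^2/8$.

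Let $q_i$ be the weighted mean of $\operatorname{var}(\cdot,H)$ after $i$ splitters. By (17), $q_i$ is nonincreasing. By (11) and Jensen's inequality,

$$q_{i+1}\le q_i-q_i^2/4+\varepsilon^2/8.$$

While $q_i>\varepsilon$, it decreases by more than $\varepsilon^2/8$ per step. Since $q_0\le1/4$, we conclude that $q_n\le\varepsilon$. None of the numerical parameters depends on the frame. ∎

## Appendix E: Proof of Lemma 4

Set $\theta=\varepsilon/(4k)$ and $n=\lceil2k/(\alpha\theta^2\varepsilon)\rceil$. Take splitters $\mathcal S_1,\dots,\mathcal S_n$ from Proposition 1 with $j=d$. Give $\mathcal S_n$ accuracy $\alpha\theta/2$, and give each earlier splitter accuracy equal to the tolerance of its successor.

Our splitter draws $t$ uniformly from $\{0,\dots,n-1\}$ and applies $\mathcal S_1,\dots,\mathcal S_t$. Its label consists of $t$ and the $t$ successive labels. It is $\alpha$-stable by composition.

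Fix a round $r$. Let $X^{(t)}$ be the random point obtained after $t$ splitters, and let $p_{i,t}$ be the conditional probability of $X^{(t)}\notin K_i$ given the first $t$ labels. By (6), $(p_{i,t})_{t\le n}$ is a martingale in $[0,1]$. Hence

$$\sum_{t<n}\mathbb E(p_{i,t+1}-p_{i,t})^2\le\mathbb E\,p_{i,n}^2\le\mathbb P(X_r\notin K_i). \tag{19}$$

Suppose that $D^\alpha(X^{(t)})\not\subset K$. There are two cases.

*Case 1: $p_{i,t}\ge1-2\theta$ for all $i$.* Then $X^{(t)}\notin K$ has conditional probability at least $1-2k\theta=1-\varepsilon/2$. By (6) and Markov's inequality, this case has probability at most $(1+\varepsilon)\,\mathbb P(X_r\notin K)$.

*Case 2: $p_{i,t}<1-2\theta$ for some $i$.* Condition on $t$ and the first $t$ labels. Some point of depth at least $\alpha$ lies outside $K_i$. Hence there is a half-space $H$, disjoint from $K_i$, that contains $X^{(t)}$ with probability at least $\alpha$.

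Let $q$ be the probability of $X^{(t+1)}\in H$, viewed as a function of the next label. Then $\mathbb Eq\ge\alpha$ by (6), and $\mathbb E[q(1-q)]\le\alpha\theta/2$ by Proposition 1. It follows that

$$\mathbb P(q\ge1-\theta)\ge\mathbb Eq-\mathbb E[q(1-q)]/\theta\ge\alpha/2.$$

Since $p_{i,t+1}\ge q$, the conditional expectation of $(p_{i,t+1}-p_{i,t})^2$ is at least $\alpha\theta^2/2$. By (19) and the uniform choice of $t$, this happens with probability at most

$$\frac{2\,\mathbb P(X_r\notin K_i)}{n\alpha\theta^2}\le\frac\varepsilon k\,\mathbb P(X_r\notin K_i).$$

Summing over $i$ and adding Case 1 proves (7). ∎

## Appendix F: Proof of Theorems 1 and 3

We analyze Algorithm 1 with the parameters of Sec. V. Theorem 1 is the case $k=1$, $W=0$.

**Movement.** Fix the frame and the label. Round $0$ counts as good, since a constant point is generic. For good rounds $r,s$, Lemma 1 and stability show that $Y_r^\sigma,Y_s^\sigma$ are $(\Gamma^\kappa\Lambda_\eta|\Psi_s-\Psi_r|,\alpha)$-close.

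By (6), $Y_0^\sigma=0$ almost surely, so the origin has depth $1=2^d(\alpha+\alpha)$ in it. Lemma 2 gives points $z_r\in D_r$ in the good rounds, with $z_0=0$ and

$$\|z_s-z_r\|\le\Lambda'|\Psi_s-\Psi_r|.$$

Again by (6), each such $z_r$ has depth at least $\alpha\mu_{\min}=2^d(\alpha'+\alpha')$ in $Y_r$. Apply Lemma 2 to $Y$, with both $\alpha$ and $\eta$ replaced by $\alpha'$, on a good round $r$ and the run of bad rounds following it. This extends $z$ through the sets $D^{\alpha'}(Y_s)$ of that run, with the same Lipschitz bound.

If $r'$ is the next good round, the run has length at most $\Lambda'(\Psi_{r'}-\Psi_r)$. By the triangle inequality, the step from its end to $z_{r'}$ is at most twice that. A final run of bad rounds needs no such step. Hence $M(z)\le3\Lambda'\Psi_R$.

In particular, every $D_r$ is nonempty. Fact 1 gives, for every frame and label,

$$M(x)\le3d\Lambda'\Psi_R=\varepsilon_0\Psi_R/\lambda. \tag{20}$$

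**Service.** For a term $g$ of $f_r$ and any fixed frame,

$$\mathbb E_\sigma\sup_{D^\alpha(Y_r^\sigma)}g=\int_0^\infty\mathbb P_\sigma\big(D^\alpha(Y_r^\sigma)\not\subset\{g\le c\}\big)\,dc.$$

If $g$ is quasiconvex, apply (7) with every $K_i=\{g\le c\}$. The integral is then at most $(1+2\varepsilon_0)\,\mathbb Eg(Y_r)$. If $g$ is one of the additional terms of Theorem 3, the integrand vanishes for $c\ge w_g$, and (7) gives the bound $(1+\varepsilon_0)\,\mathbb Eg(Y_r)+\varepsilon_0w_g$. These bounds cover the contribution of good rounds.

By Assumption 2, the law of $Y_r$ does not depend on the frame. Round $r$ is therefore bad with probability at most $\varepsilon_0\alpha'$. By (3), the bad event contributes at most $\varepsilon_0\,\mathbb Eg(Y_r)$ for a quasiconvex term. It contributes at most $\varepsilon_0w_g$ for an additional term.

Summing over terms and rounds and using (5), we obtain

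$$\mathbb E\,S(x)\le(1+3\varepsilon_0)\Psi_R/\lambda+2\varepsilon_0W.$$

Adding (20) and using (5) once more gives

$$\mathbb E[S(x)+M(x)]\le(1+\varepsilon)\big(S(y)+M(y)/\lambda\big)+\varepsilon W.$$

The constant $\lambda$ and the finite sets of frames and labels depend only on $d$, $k$ and $\varepsilon$. ∎

## Appendix G: Proof of Theorem 2

**(a)** Set

$$\alpha=\frac1{2^d+\varepsilon/2},\qquad\eta=2^{-d}-\alpha,\qquad\lambda=\frac{\varepsilon}{2d\gamma_d\Lambda_\eta}.$$

Run the algorithm of Fact 1 on the sets $D^\alpha(Y_r)$. The origin has depth $1=2^d(\alpha+\eta)$ in $Y_0$. Lemmas 1 and 2 therefore show that these sets are nonempty and that $M(x)\le d\gamma_d\Lambda_\eta\Psi_R$. By (3) and (5), $S(x)\le\Psi_R/(\alpha\lambda)$. Hence

$$S(x)+M(x)\le(2^d+\varepsilon)\big(S(y)+M(y)/\lambda\big).$$

**(b)** Fix $0<\delta<1$, and put $b_j=\delta^j$ and $p=b_d/(2d)$. For $\sigma,\omega\in\{\pm1\}^d$, define an affine function $\ell_\sigma$ and a point $y^\omega(\sigma)$ by

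$$\ell_\sigma(x)=1+\sum_{j=1}^d\frac{\sigma_jx_j}{b_j},\qquad y^\omega(\sigma)_j=\begin{cases}2^jb_j\omega_j&\text{if }\omega_i=\sigma_i\text{ for all }i<j,\\0&\text{otherwise.}\end{cases}$$

If $\omega$ and $\sigma$ first differ in coordinate $j$, then

$$\ell_\sigma(y^\omega(\sigma))=1+\sum_{i=1}^{j-1}2^i-2^j=-1.$$

We can therefore choose a large closed ball $B_\sigma\subset\{\ell_\sigma\le0\}$ that contains $y^\omega(\sigma)$ for every $\omega\ne\sigma$.

The adversary starts with $\sigma=(1,\dots,1)$. Before each round, it examines the algorithm's position $x$ and flips every $\sigma_j$ for which $\sigma_jx_j<-b_j/(2d)$. It then presents the cost that is $0$ on $B_\sigma$ and $p$ elsewhere.

After the flips, $\ell_\sigma(x)\ge1/2$. Since $\ell_\sigma$ is $(d/b_d)$-Lipschitz, the algorithm is at distance at least $p$ from $B_\sigma$. It pays at least $p$ whether or not it enters the ball. Its total cost $A$ therefore satisfies $A\ge pR$.

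For each fixed $\omega$, let the comparator $y^\omega$ occupy $y^\omega(\sigma)$ in each round. Only the comparator with $\omega=\sigma$ can pay a service cost in that round. The average of $S(y^\omega)$ over $\omega$ is thus at most $2^{-d}pR\le2^{-d}A$.

A flip of $\sigma_j$ changes only the comparator coordinates after $j$, and moves each comparator by at most $2^{d+1}\delta b_j$. Each such flip requires the algorithm's $j$-th coordinate to have moved by at least $b_j/(2d)$ since the previous flip of $\sigma_j$, or since the start. Summing over $j$ and including the initial move gives

$$M(y^\omega)\le2^{d+1}+2^{d+2}d^2\delta A.$$

Suppose that (1) holds with $0\le\rho<2^d$, $C\ge0$ and an additive constant $C_0$. Averaging it over $\omega$ yields

$$\big(1-2^{-d}\rho-2^{d+2}d^2C\delta\big)A\le2^{d+1}C+C_0.$$

Choose $\delta$ small enough that the coefficient of $A$ is positive. Since $A\ge pR$, this inequality fails for large $R$. ∎
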